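# A SEVEN PARAMETER THRESHOLD FOR SCALE INVARIANT MAP DENOISING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohammad-Djafari and Idier described the exponential families of prior laws that are stable under a change of scale, and set aside those containing oscillating terms. We determine how accurate the resulting maximum *a posteriori* (MAP) estimators can be when denoising independent nonnegative pixels of finite variance in Gaussian noise. The family and its hyperparameters may be tuned to the true law and to the noise level.

With at most six hyperparameters, the worst-case excess over the Bayes risk is the whole noise variance. Without oscillating terms, this remains true for any fixed number of hyperparameters. With seven hyperparameters and oscillating terms, the excess can be made arbitrarily small for every true law. The seven parameter laws are explicit, and in any linear inverse problem they can also imitate any continuous coercive penalty on the individual pixels. The gain has a price: for some laws with $m$ grey levels, the frequency of oscillation must be exponential in $m$.

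## 1. Introduction

Deconvolution, tomography and Fourier synthesis all lead, after discretization, to the model

$$\mathbf y=\mathbf A\mathbf x+\mathbf b. \tag{1}$$

Here $\mathbf x$ is a vector of nonnegative pixels, $\mathbf A$ is known, and $\mathbf b$ is white Gaussian noise of variance $\sigma^2$. An inversion method is *scale invariant* if a change of unit in the data, followed by an update of the hyperparameters, produces the same change of unit in the solution.

Mohammad-Djafari and Idier [1] obtain this property with independent pixels of law

$$p(x)\propto e^{-S(x)},\qquad S(x)=\sum_{i=1}^r\lambda_i\phi_i(x). \tag{2}$$

They show that the $\phi_i$ are built from the functions $x^\alpha(\ln x)^n$. They note that $\alpha$ may be complex, but keep only real exponents, since the other densities oscillate near the origin. Classifications of this kind go back to Dynkin [2] and Ferguson [3]. Markov versions are given in [4, 5].

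These works say which laws are allowed. We ask how much accuracy is lost by using only these laws, and how the loss depends on $r$. The closest results we know are the following.

- With no restriction on $S$, nothing is lost in denoising, because the posterior mean is the MAP estimator of some other prior (Gribonval [6]).
- Exponential families approximate smooth densities when their dimension tends to infinity (Barron and Sheu [7]).
- Some formulas of fixed size approximate every continuous function on a compact interval (Boshernitzan [8]). However, sums of a fixed number of complex exponentials cannot even approximate arbitrary values on arbitrary finite sets (Yarotsky [9]).

The last point suggests that no fixed $r$ is enough. But a MAP estimator sees only the bottoms of the wells of $S$, and these are much more flexible than $S$ itself. We show that the worst-case loss in denoising stays at its largest possible value up to $r=6$ and vanishes at $r=7$.

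Section 2 fixes the notation. Section 3 states the main result and proves the lower bound. Section 4 constructs the seven parameter laws. The counting argument behind the lower bound is in the appendix.

## 2. Bayesian approach with scale invariant laws

A *potential* is a continuous function $S:(0,\infty)\to\mathbb R$. Its *order* is the least $r$ for which one can write

$$S(kx)=\sum_{i=1}^r\lambda_i(k)\phi_i(x)+\beta(k)\qquad\text{for all }k,x>0. \tag{3}$$

This is the functional equation of [1]. As there, we count the coefficients $\lambda_i$. The exponents inside the $\phi_i$ belong to the choice of the family, and they do not change with the scale.

Put $s(t)=S(e^t)$. By (3), the translates of $s$ and the constants span a translation invariant space of dimension $r+1$. Such a space is the solution space of a linear differential equation of order $r+1$ with constant coefficients [10]. So $s$ is a sum of terms $t^je^{\gamma t}$, governed by $r+1$ characteristic roots $\gamma$, one of which is $0$.

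The positive imaginary parts of these roots, counted with multiplicity, are the *frequencies* of $S$. The potentials retained in [1] are those with no frequency.

Set $S(0)=\liminf_{x\to0}S(x)$. The MAP solution of (1) minimizes

$$\frac1{2\sigma^2}\|\mathbf y-\mathbf A\mathbf x\|^2+\sum_jS(x_j),\qquad\mathbf x\ge0. \tag{4}$$

Replacing $(\mathbf y,\sigma,S)$ by $(k\mathbf y,k\sigma,S(\cdot/k))$ multiplies the solution by $k$. By (3), this only requires an update of $\sigma$ and of the $\lambda_i$.

To measure accuracy we take $\mathbf A=\mathbf I$ and choose the unit so that $\sigma=1$. We then observe $Y=X+Z$, where $X$ has law $P$ and $Z$ is an independent standard Gaussian variable with density $\varphi$. The estimator is

$$\hat x_S(y)\in\arg\min_{x\ge0}\left\{\tfrac12(y-x)^2+S(x)\right\}. \tag{5}$$

Whenever we write $\hat x_S$, we assume that the minimum is finite and attained for every $y$. Any choice of minimizers is allowed, and each is nondecreasing in $y$. We compare the two risks

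$$R(P,S)=\mathrm E\,(\hat x_S(Y)-X)^2,\qquad R^*(P)=\mathrm E\,(\mathrm E[X|Y]-X)^2.$$

The raw data $Y$ have risk $1$.

## 3. Accuracy of scale invariant estimators

Let $\mathcal S_r$ be the set of potentials of order at most $r$ that define a probability law, *i.e.* $\int_0^\infty e^{-S}dx<\infty$. The price of scale invariance with $r$ hyperparameters is

$$\Delta_r=\sup_P\ \inf_{S\in\mathcal S_r}\ \{R(P,S)-R^*(P)\},$$

where $P$ ranges over the laws on $[0,\infty)$ with finite variance.

**Theorem 1:** *We have*

$$\Delta_r=1\quad\text{for }1\le r\le6,\qquad\qquad\Delta_r=0\quad\text{for }r\ge7.$$

*If the infimum is restricted to potentials with no frequency, or with at most two, the value is $1$ for every $r\ge1$.*

The upper bound $1$ is immediate: $S(x)=\lambda x$ gives $\hat x_S(y)=\max(y-\lambda,0)$, whose risk is at most $1+\lambda^2$. The lower bounds follow from Lemma 1 and Theorem 2 below. The case $r\ge7$ is Theorem 3(a).

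**Laws with at most six parameters:** Each frequency uses two parameters, and normalization requires at least one more.

**Lemma 1:** *A potential in $\mathcal S_6$ has at most two frequencies.*

**Proof:** With three frequencies, $s$ would be a constant $s_0$ plus terms with nonreal roots only. For a root $\alpha+i\omega$ with $\omega>0$, consider the averaging operator

$$s\longmapsto\frac{s(t)+e^{-\alpha\pi/\omega}s(t+\pi/\omega)}{1+e^{-\alpha\pi/\omega}}.$$

It fixes the constants, annihilates $e^{(\alpha\pm i\omega)t}$, and lowers the degree of their polynomial multiples. Composing the three operators gives $\sum_jp_j\,s(t+\tau_j)=s_0$, with positive weights $p_j$ of sum one.

By convexity, $\sum_jp_je^{-s(t+\tau_j)}\ge e^{-s_0}$ for all $t$. Integrating against $e^tdt$ shows that $\int_0^\infty e^{-S}dx=\infty$. ∎

**Laws with few or low frequencies:** The next result does not require $e^{-S}$ to be integrable.

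**Theorem 2:** *Let $r\ge1$ and $0<\varepsilon<1$. There is $c_0>0$ such that, for every large $m$, some uniform law $P$ on $m$ positive points satisfies*

$$R^*(P)\le\varepsilon\qquad\text{and}\qquad R(P,S)\ge1-\varepsilon$$

*for every potential $S$ of order at most $r$ that has at most two frequencies, or has no frequency above $e^{c_0m}$.*

The reason is that these potentials give few essentially different estimators, although their coefficients and exponents are unbounded.

Let $\mathcal F(r,n)$ be the set of potentials of order at most $r$ that have at most two frequencies or no frequency above $n$. Write $g(y)=y-\hat x_S(y)$ for the residual, and $g_T$ for its truncation to $[-T,T]$. The following lemma is proved in the appendix.

**Lemma 2:** *Fix $r$ and $T,C_0,\kappa>0$. There is $C$ such that, for all large $N$ and all integers $n\ge N^2$, there is a set $\Gamma$ of at most $n^C$ measurable functions $[N,2N]\to[-T,T]$ with the following property. If $S\in\mathcal F(r,n)$ and $\int_N^{2N}g^2\le C_0N$, then*

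$$\int_N^{2N}|g_T-\gamma|\le\kappa N\qquad\text{for some }\gamma\in\Gamma.$$

**Proof of Theorem 2:** Put $D=52/\varepsilon$ and $N=mD$. Divide $[N,2N]$ into $m$ cells of length $D$. Draw one point $a_i$ uniformly in each cell, independently, and let $P$ be uniform on these points.

*The Bayes risk.* Rounding $Y$ to the nearest $a_i$ gives an error of at most $2|Z|$. The error is zero unless $X$ is within $2|Z|$ of an end of its cell. Given $Z$, this has probability at most $4|Z|/D$. So the mean of $R^*(P)$ is at most $16\,\mathrm E|Z|^3/D\le\varepsilon/2$, and $R^*(P)\le\varepsilon$ with probability at least $1/2$.

*Reduction to a correlation.* We need only consider potentials with $R(P,S)\le1$. On the $i$th cell we have $\varphi(y-a_i)\ge\varphi(D)$ and $g(y)^2\le2(\hat x_S(y)-a_i)^2+2D^2$. Hence

$$\int_N^{2N}g^2\le C_0N,\qquad C_0=2/\varphi(D)+2D^2.$$

Choose $T$ with $4\,\mathrm E[Z^2;|Z|>T]\le\varepsilon/2$. The error of the estimator is $Z-g(Y)$. Truncating $g$ does not increase its size when $|Z|\le T$, and leaves an error of at most $2|Z|$ otherwise. Therefore

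$$R(P,S)\ge\mathrm E\,(Z-g_T(Y))^2-\frac\varepsilon2\ge1-\frac\varepsilon2-2\int g_T\,\chi, \tag{6}$$

where

$$\chi(y)=\frac1m\sum_{i=1}^m(y-a_i)\varphi(y-a_i).$$

A unit interval contains at most two of the $a_i$. So both $\sup|\chi|$ and the integral of $|\chi|$ outside $[N,2N]$ are at most $C_1/m$, with $C_1$ an absolute constant.

Apply Lemma 2 with $\kappa=\varepsilon/(10C_1D)$ and $n=\lceil e^{c_0m}\rceil$. The set $\Gamma$ does not depend on the $a_i$. For each potential under consideration,

$$\int g_T\,\chi\le\max_{\gamma\in\Gamma}\int_N^{2N}\gamma\chi+\frac\varepsilon{10}+\frac{C_1T}m. \tag{7}$$

*Concentration.* For fixed $\gamma$, the integral $\int\gamma\chi$ is an average of $m$ independent variables in $[-T,T]$. Its mean is

$$\frac1N\int_N^{2N}\gamma(y)\,[\varphi(y-2N)-\varphi(y-N)]\,dy\le\frac{2T}N.$$

By Hoeffding's inequality, the maximum in (7) exceeds $2T/N+\varepsilon/10$ with probability at most $n^C\exp[-m\varepsilon^2/(200T^2)]$. This tends to zero if $c_0$ is small enough.

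For large $m$, some draw thus satisfies both $R^*(P)\le\varepsilon$ and $\int g_T\chi\le\varepsilon/4$ for all these potentials. The result follows from (6). ∎

## 4. Proposed family

We use the potentials

$$S(x)=\lambda\,\big[x-c\sin(\omega\ln x)\big]^2+\mu\,x\cos(\Omega\ln x)+\beta, \tag{8}$$

with $\lambda,c,\omega,\mu,\Omega>0$. They are bounded below and grow quadratically, so they define probability laws. Up to a constant, all their rescalings are combinations of the seven functions

$$x^2,\quad x\cos(\omega\ln x),\quad x\sin(\omega\ln x),\quad\cos(2\omega\ln x),\quad\sin(2\omega\ln x),\quad x\cos(\Omega\ln x),\quad x\sin(\Omega\ln x).$$

Thus they belong to $\mathcal S_7$.

**Theorem 3:**

*(a) For every law $P$ on $[0,\infty)$ with finite variance and every $\varepsilon>0$, some potential (8) satisfies $R(P,S)\le R^*(P)+\varepsilon$.*

*(b) Let $\phi:[0,\infty)\to[0,\infty)$ be continuous and tend to infinity at infinity. There is a sequence $S_\nu$ of potentials (8) such that, for all $\mathbf A$, $\mathbf y$ and $\sigma$, the minimizers of (4) with $S=S_\nu$ are bounded and accumulate only at minimizers of (4) with $S=\phi$.*

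*(c) The laws $p\propto e^{-S}$, with $S$ of the form (8), are weakly dense among all probability laws on $[0,\infty)$.*

The first term of (8) digs narrow wells at the zeros of

$$F(x)=x-c\sin(\omega\ln x).$$

The second term sets their depths, through Kronecker's theorem: if $t_1,\dots,t_q$ are linearly independent over $\mathbb Q$, the points $(\Omega t_1,\dots,\Omega t_q)$, $\Omega>0$, are dense modulo $2\pi$.

Storing many values in one frequency is a familiar device in universal formulas. In particular, Yarotsky [9] shows that a sine composed with a nonpolynomial analytic function can fit arbitrary finite data. A potential of finite order cannot contain such a composition. Here it arises implicitly, through the positions of the wells.

**Lemma 3:** *Fix $\omega>0$. For all $c>0$ outside a countable set, the positive zeros of $F$ are simple and their logarithms are linearly independent over $\mathbb Q$.*

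**Proof:** With $t=\ln x$ and $z=1/c$, the equation is $q(t)=z$, where $q(t)=e^{-t}\sin\omega t$. We exclude the countably many critical values of $q$, so that all solutions are simple.

Between two consecutive critical points, $q$ is strictly monotone and vanishes at exactly one point $n\pi/\omega$. Let $f$ be its analytic inverse on the piece containing $0$. It is defined on a bounded open interval $I\ni0$. Since $f'$ is unbounded on $I$, infinitely many Taylor coefficients $f_j$ of $f$ at $0$ are nonzero.

Put $\rho=-e^{\pi/\omega}$. Since $q(t+\pi/\omega)=q(t)/\rho$, the solutions are

$$t_n(z)=n\pi/\omega+f(\rho^nz),\qquad n\in\mathbb Z,\quad\rho^nz\in I.$$

A nontrivial finite integer combination $\sum k_nt_n(z)$ is analytic on its domain, which is an interval containing $0$. For $j\ge1$, its $j$th Taylor coefficient is $f_j\sum_nk_n\rho^{nj}$. The last sum is nonzero for all large $j$, because the largest index $n$ dominates.

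So each combination has only countably many zeros, and there are countably many combinations. ∎

**Lemma 4:** *Let $0<\xi_1<\dots<\xi_m$ and $v_1,\dots,v_m\in\mathbb R$. Let $\eta\in(0,1)$ be so small that the intervals $U_i=[\xi_i-\eta,\xi_i+\eta]$ are disjoint and lie in $(0,\infty)$. Then some potential (8) satisfies*

$$\Big|\min_{U_i}S-v_i\Big|\le\eta\quad\text{for all }i,\qquad S\ge1/\eta\quad\text{outside }\bigcup_iU_i.$$

**Proof:** Write $S=\lambda F^2+V$, with $V(x)=\beta+\mu x\cos(\Omega\ln x)$. We choose the parameters in turn.

- Take $\omega$ so large that $\omega\ln x$ varies by more than $2\pi$ on each $U_i$.
- Take $c>\xi_m+\eta$ as in Lemma 3. Then $F$ has a zero $z_i$ in the interior of each $U_i$.
- Take $\beta>\max|v_i|+1/\eta+2$ and $\mu>2\beta/z_1$. Then $|v_i-\beta|<\mu z_i$ and $1/\mu<z_1$. Also $V\ge\beta-1$ on $(0,1/\mu]$, whatever $\Omega$ is.
- The function $F$ has finitely many zeros in $[1/\mu,\infty)$. By Kronecker's theorem, take $\Omega$ such that $|V(z_i)-v_i|\le\eta/2$ for all $i$, and $V>\beta$ at all the other zeros in this range.

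Now let $\lambda\to\infty$. The minimum of $S$ on $U_i$ tends to the least value of $V$ at a zero of $F$ in $U_i$, which is $V(z_i)$.

The points $x\le2c$ that lie outside the interiors of the $U_i$ and satisfy $V(x)\le\beta-2$ form a compact set with no zero of $F$. On it $S\to\infty$ uniformly. For $x\ge2c$ we have $S\ge\lambda x^2/4-\mu x+\beta\ge\beta$ once $\lambda$ is large. So eventually $S\ge\beta-2\ge1/\eta$ outside the $U_i$. ∎

**Proof of Theorem 3:** *(a)* The posterior mean $d(y)=\mathrm E[X|Y=y]$ is nonnegative and square integrable under the law of $Y$. It is nondecreasing, since its derivative is the posterior variance. Moreover

$$R(P,S)-R^*(P)=\mathrm E\,(\hat x_S(Y)-d(Y))^2.$$

So it suffices to approximate, in mean square, any nondecreasing step function $d_0$ with values $0<\xi_1<\dots<\xi_m$ and jumps at $y_1<\dots<y_{m-1}$.

In the spirit of [6], we write $d_0$ as a penalized estimator. Choose the $v_i$ so that the costs $v_i+\frac12(y-\xi_i)^2$ with indices $i$ and $i+1$ agree at $y=y_i$. The second minus the first is then $(\xi_{i+1}-\xi_i)(y_i-y)$. So, away from the jumps, $d_0(y)$ is the unique $\xi_i$ of least cost.

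Apply Lemma 4 and let $\eta\to0$. Then $\hat x_S(y)\to d_0(y)$ away from the jumps. Also $S\ge\min(0,\min_iv_i-1)$ everywhere, and $S\le v_1+1$ at some point of $U_1$. Hence $|\hat x_S(y)|\le2|y|+C$, uniformly in $\eta$. Dominated convergence completes the proof.

*(b)* Use Lemma 4 with $\xi_i=i/\nu$ for $1\le i\le\nu^2$ and $v_i=\phi(\xi_i)$. Take $\eta\le1/(3\nu)$ so small that

$$S_\nu\ge\min(\phi-1/\nu,\ \nu)\quad\text{on }[0,\infty).$$

Every $x\ge0$ is a limit of points $x_\nu$ with $S_\nu(x_\nu)\to\phi(x)$. So the upper limit of the minima of (4) is at most the minimum for $\phi$.

Since $S_\nu\ge-1$, the values $S_\nu(x_j)$ at the minimizers remain bounded. For large $\nu$ they are therefore at least $\phi(x_j)-1/\nu$. The minimizers thus form a minimizing sequence for the continuous coercive criterion with $S=\phi$.

*(c)* It suffices to approximate $\sum p_i\delta_{\xi_i}$ with $p_i,\xi_i>0$. In the proof of Lemma 4, $F$ and the $z_i$ are chosen before the $v_i$ are used. So we may take $v_i=-\ln(p_i|F'(z_i)|)$.

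The quantity $\sqrt\lambda\int_0^\infty e^{-\lambda F^2}dx$ is bounded by a constant $C_F$ for $\lambda\ge1$. Away from the origin, this holds because the zeros are simple and finite in number, and $F$ grows linearly. Near the origin, put $t=\ln x$. We have $|dF/dt|\ge c\omega/2$ where $|\sin\omega t|\le1/2$, and $|F|\ge c/4$ elsewhere. So the period near $t$ contributes $O(e^t)$, and these contributions are summable.

Consider the measure $\sqrt{\lambda/\pi}\,e^{-S}dx$ as $\lambda\to\infty$. By Laplace's method, a small neighbourhood of $z_i$ has limiting mass $p_ie^{v_i-V(z_i)}$. The set $\{V>\beta-2\}$ has mass at most $C_Fe^{2-\beta}$. The mass of the rest tends to zero, by the last step in the proof of Lemma 4. Take $\eta$ small, then $\beta$ large, then $\lambda$ large. ∎

## 5. Conclusions

For MAP denoising of independent nonnegative pixels in Gaussian noise, adding more powers and logarithms to the priors of [1] gives no improvement in the worst case. Adding one or two frequencies gives none either. Three frequencies and one confining term, seven hyperparameters in all, bring the risk arbitrarily close to the Bayes risk of any law with finite variance.

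This describes what the families can represent, and does not give a practical algorithm. The potential is tuned to $P$ and to the noise level, and (5) must be minimized globally. Some dependence on the noise level is unavoidable even for unrestricted potentials [11]. By Theorem 2, exponentially high frequencies are also unavoidable in the worst case, at any fixed order.

Our lower bound concerns the MAP estimator. We have not determined the corresponding threshold for the posterior mean.

## Appendix: Counting the estimators

We call a family of sets *definable* if it is described by one first-order formula, with real parameters, in $+$, $\times$, $<$, $\exp$ and the restriction of $\cos$ to $[0,\pi]$. This structure is o-minimal [12]. We use two standard consequences [13, Chapters 3 and 5].

- **(D1)** The members of a definable family of subsets of $\mathbb R$ have a bounded number of components. The functions of a definable family in one variable are piecewise monotone, with a bounded number of pieces.
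- **(D2)** A definable family of subsets of $\mathbb R^q$ cuts out at most $C\nu^C$ different subsets from any set of $\nu$ points.

**Sublevel sets:** Bounds of Khovanskii type for the sublevel sets of exponential polynomials, such as those in [14], grow with the frequencies. For two frequencies we need a count that does not.

**Lemma 5:** *For each $r$ there is $C$ with the following property. For every integer $n\ge2$ there is a list of at most $n^C$ finite subsets of $\mathbb R\times\mathbb Z$, called tables. To each $S\in\mathcal F(r,n)$ one can attach a table $\mathcal T$ of the list, and sets $\Xi_\ell\subset\mathbb R$ of at most $C$ points for the integers $|\ell|\le n$, such that:*

*(i) if $(\tau,\ell)\in\mathcal T$, then $s(t)\le\ell+1$ for some $t\in[-2,2]$ with $|t-\tau|\le7/n$;*

*(ii) if $t\in[-2,2]$, $|\ell|\le n$ and $s(t)\le\ell$, then $t$ is within $7/n$ of $\Xi_\ell$, or of some $\tau$ with $(\tau,\ell)\in\mathcal T$.*

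**Proof:** On $[-2,2]$, the function $t^je^{\gamma t}$ is a uniform limit of divided differences of $e^{\gamma t},e^{(\gamma+\delta)t},\dots,e^{(\gamma+j\delta)t}$, with real $\delta\to0$. So we can find $s_1$, with the same frequencies as $s$ and with $s-1\le s_1\le s$ on $[-2,2]$, of the form

$$s_1(t)=W(t)+\sum_{j=1}^d a_j(t)\,h_j\big(\operatorname{dist}(t,G_j)\big). \tag{A.1}$$

Here:

- $W$ is a linear combination of at most $r+1$ real exponentials;
- $a_j(t)=A_je^{\alpha_jt}$ with $A_j\ge0$;
- $G_j=u_j+(2\pi/\omega_j)\mathbb Z$ with $0\le u_j<2\pi/\omega_j$;
- $h_j(v)=1-\cos(\min(\omega_jv,\pi))$, which is nondecreasing for $v\ge0$.

All table entries will have the form $(i/n,\ell)$, with integers $|i|\le6n$ and $|\ell|\le n$.

*Step 1: low frequencies.* Suppose that all $\omega_j\le n$. Put $(i/n,\ell)$ in the table when $s_1(t)\le\ell$ for some $t\in[-2,2]$ within $1/n$ of $i/n$. Then (i) and (ii) hold with $\Xi_\ell$ empty.

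The point of $G_j$ nearest to $t$ has index $O(n)$. Using any other point of $G_j$ in (A.1) cannot lower the value. So the table is determined by the truth values of one definable condition at $O(n^{d+2})$ tuples of integers. By (D2), there are polynomially many tables.

From now on $d=2$ and $\max\omega_j>n$. If there is only one frequency, we add a second with zero amplitude.

*Step 2: reduction to a plane lattice.* There are four choices of an ordering $(j,j')$ of $\{1,2\}$ and a sign $\varsigma$. For each, define the translated lattice

$$\Lambda=\{(u,\ \varsigma(u'-u)):u\in G_j,\ u'\in G_{j'}\}.$$

Let $B_\ell$ be the set of points $(u,w)$, $w\ge0$, for which some $t\in[-2,2]$ satisfies $|t-u|\le4/n$ and

$$W(t)+a_j(t)h_j(|t-u|)+a_{j'}(t)h_{j'}\big(\max\{|t-u|,\,|t-u-\varsigma w|\}\big)\le\ell. \tag{A.2}$$

These sets are closed and form a definable family. Their abscissas lie in $[-4,4]$. The maximum in (A.2) is convex in $w$ and smallest at $w=0$, so it is nondecreasing for $w\ge0$. Hence each nonempty vertical section of $B_\ell$ has the form

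$$0\le w\le\psi(u),$$

where $\psi(u)$ may be infinite.

If $(u,w)\in B_\ell\cap\Lambda$, the point $t$ in (A.2) satisfies $s_1(t)\le\ell$. Conversely, suppose that $t\in[-2,2]$ and $s_1(t)\le\ell$. Take the points of $G_1$ and $G_2$ nearest to $t$, and call the nearer one $u$ and the other $u'$. Then $|t-u|<4/n$, and $(u,|u'-u|)\in B_\ell\cap\Lambda$ for one of the four choices.

*Step 3: construction of the table.* Fix one choice, and rescale $w$ so that $\Lambda$ has covolume one. By Minkowski's theorem, the lattice $\Lambda-\Lambda$ contains a primitive vector $f=(f_1,f_2)$ with

$$0\le f_1\le1/n,\qquad|f_2|\le n.$$

The linear form $L(u,w)=f_1w-f_2u$ maps $\Lambda-\Lambda$ onto $\mathbb Z$. Choose a lattice vector $e$ with $L(e)=1$, and a point $Q_0\in\Lambda$ with $0\le L(Q_0)<1$. Then $\Lambda=Q_0+\mathbb Ze+\mathbb Zf$. If $f_2\ne0$, add multiples of $f$ so that the ordinates of $e$ and $Q_0$ are at most $|f_2|$ in absolute value.

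A point $Q=Q_0+ke+k'f$, with integer $|k|\le8n$, is *marked at level $\ell$* in either of two cases:

- $k'$ is an integer, $|k'|\le8n$, and $Q\in B_\ell$;
- $k'$ is any real number, and the whole segment $[Q,Q+f]$ lies in $B_\ell$.

Put $(i/n,\ell)$ in the table when, for one of the four choices, a point marked at level $\ell$ has its abscissa within $1/n$ of $i/n$. A segment of the second kind contains a point of $\Lambda$. So (i) follows from Step 2.

For each choice, the entries are determined by two definable conditions, evaluated at $O(n^4)$ tuples of integers. In the second condition the real number $k'$ is quantified. The parameters of the conditions are those of (A.1), the scale factor of $w$, and $Q_0,e,f$. By (D2), there are polynomially many tables.

*Step 4: proof of (ii).* By (D1), there is a set $\Xi_\ell$ of boundedly many points with the following property, for all four choices. Over each complementary interval, either $B_\ell$ is empty, or $\psi$ is everywhere defined and monotone. In the second case, if $f_1>0$, the function $f_1\psi(u)-f_2u$ is monotone there too.

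Let $Q=(u,w)\in B_\ell\cap\Lambda$, with $u$ at distance more than $2/n$ from $\Xi_\ell$. By Step 2, it suffices to find a marked point whose abscissa is within $2/n$ of $u$.

We first find $Q_*=(u_*,w_*)\in B_\ell\cap\Lambda$ with

$$|u_*-u|\le1/n,\qquad f_1w_*\le3.$$

If $f_1w\le3$, take $Q_*=Q$. Otherwise $f_1>0$, and we put $k_0=\lfloor f_1w\rfloor-1$. In $Q-k_0e+\mathbb Zf$, choose $Q_*$ with $|u_*-u|\le f_1$, on the side of $u$ where $\psi(u_*)\ge\psi(u)$. Since $L(Q_*)=L(Q)-k_0$ and $f_1|f_2|\le1$,

$$f_1w_*=f_1w-k_0+f_2(u_*-u)\in[0,3).$$

Thus $0\le w_*<w\le\psi(u_*)$, and $Q_*\in B_\ell$.

Write $Q_*=Q_0+ke+k'f$. Then $|k|\le|L(Q_*)|+1\le4n+4\le6n$. If $w_*<|f_2|$, comparing ordinates gives $|k'|\le|k|+2\le8n$, so $Q_*$ is marked.

If $w_*\ge|f_2|$, both segments from $Q_*$ to $Q_*\pm f$ stay in the half-plane $w\ge0$. One of them lies in $B_\ell$:

- If $f_1=0$, take the one pointing downwards.
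- If $f_1>0$, the condition $w\le\psi(u)$ reads $L(u,w)\le f_1\psi(u)-f_2u$. The left side is constant along the segments. Take the direction in which the right side does not decrease.

So $Q_*$ or $Q_*-f$ is marked. ∎

**From sublevel sets to estimators:** Each level brings a few exceptional points, so we must use a number of levels that is small compared with $N$. We achieve this by subtracting a linear term on each of a bounded number of blocks. The blocks come from the standard energy increment argument.

**Proof of Lemma 2:** We use constants $H\ge1$ and $0<\theta<1$, and an integer $K\ge2$, all fixed at the end. The terms $O(\cdot)$ may depend on them, but not on $N$, $n$ or $S$. Write $\hat x=\hat x_S$, and let $M(y)$ be the minimum in (5). The function $M(y)-y^2/2$ is concave with supergradient $-\hat x(y)$. So $M$ is locally Lipschitz and $M'=g$ almost everywhere.

*Step 1: nearly affine blocks.* Divide $[N,2N]$ into $K^j$ equal blocks, and let $g^{(j)}$ be the blockwise average of $g$. The differences $g^{(j+1)}-g^{(j)}$ are orthogonal. Hence, for some $0\le j<K$,

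$$\|g^{(j+1)}-g^{(j)}\|_2^2\le C_0N/K.$$

On a block $I$ of this generation, the distance from $M$ to its chord is at most

$$\int_I|g^{(j+1)}-g^{(j)}|+\sqrt{|I|/K}\ \|g\|_{L^2(I)},$$

because $g-g^{(j+1)}$ integrates to zero on each complete sub-block. By the Cauchy–Schwarz inequality, these bounds sum to at most $2N\sqrt{C_0/K}$.

The slopes of the chords are $O(1)$. Rounding them to multiples of $1/N$, we obtain affine functions $b_Iy+b_I'$ with

$$\sum_I\delta_I\le2N\sqrt{C_0/K}+1,\qquad\delta_I=\max_{y\in I}|M(y)-b_Iy-b_I'|. \tag{A.3}$$

*Step 2: encoding.* For each block put

$$S_I(x)=S(x)-b_Ix-b_I'-\tfrac12b_I^2,\qquad J_y(x)=S_I(x)+\tfrac12(x-y+b_I)^2.$$

Then $J_y$ is the criterion in (5) minus $b_Iy+b_I'$. The potential $x\mapsto\theta^{-2}S_I(Nx)$ belongs to $\mathcal F(r+1,n)$. Lemma 5 gives it a table $\mathcal T_I$ and exceptional sets $\Xi_{I,\ell}$. Under the map $x=Ne^t$, the error $7/n$ in that lemma becomes $O(1/N)$.

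For $y\in I$, consider the entries $(\tau,\ell)\in\mathcal T_I$ with $|Ne^\tau-y|\le H+1$. Select one that minimizes

$$\theta^2\ell+\tfrac12(Ne^\tau-y+b_I)^2, \tag{A.4}$$

breaking ties by a fixed order, and put $\tilde x(y)=Ne^\tau$. If there is no such entry, put $\tilde x(y)=y$. Let $\gamma$ be the truncation of $y-\tilde x(y)$ to $[-T,T]$.

The function $\gamma$ depends only on $j$, the slopes $b_I$ and the tables. There are at most $K^K$ blocks, so the set $\Gamma$ of possible functions has size polynomial in $n$.

*Step 3: the bad set.* If $y\in I$ and $|g(y)|\le H$, then $\ln(\hat x(y)/N)\in[-2,2]$ and $|S_I(\hat x(y))|\le\delta_I+O(1)$. So the level

$$\ell(y)=\lceil\theta^{-2}S_I(\hat x(y))\rceil$$

takes at most $2\theta^{-2}\delta_I+O(1)$ values on such points of $I$. These values are $O(N)$, hence at most $n$ in absolute value.

Call $y\in I$ *bad* if $|g(y)|>H$, or if $y$ is within $H+1$ of a point $Ne^t$ with $t\in\Xi_{I,\ell}$ for one of these levels. By (A.3), the bad set has measure at most

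$$\Big[\frac{C_0}{H^2}+8C(H+1)\theta^{-2}\sqrt{C_0/K}\Big]N+O(1), \tag{A.5}$$

where $C$ is the constant of Lemma 5 for order $r+1$.

*Step 4: accuracy elsewhere.* Suppose that $y$ is not bad. By (ii), there is an entry $(\tau,\ell(y))$ with $Ne^\tau=\hat x(y)+O(1/N)$. So the minimum of (A.4) is at most $\min J_y+\theta^2+O(1/N)$. By (i), for large $N$ there is $x'=\tilde x(y)+O(1/N)$ with

$$J_y(x')\le\min J_y+3\theta^2.$$

Compare $x'$ with $\hat x(y')$ in this inequality, and add the optimality of $\hat x(y')$ at $y'$. This gives $(x'-\hat x(y'))(y'-y)\le3\theta^2$. Taking $y'=y\pm\theta$ and using the monotonicity of $\hat x$, we get

$$|\tilde x(y)-\hat x(y)|\le\hat x(y+\theta)-\hat x(y-\theta)+4\theta. \tag{A.6}$$

Now $\hat x\ge0$, and

$$\hat x(2N-1)\le\int_{2N-1}^{2N}\hat x\le2N+\sqrt{C_0N}\le3N.$$

So the right side of (A.6) has integral at most $10\theta N$ over $[N,2N-2]$. On the bad set and on $[2N-2,2N]$ we use $|g_T-\gamma|\le2T$. With (A.5), this yields

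$$\frac1N\int_N^{2N}|g_T-\gamma|\le10\theta+\frac{2TC_0}{H^2}+16TC(H+1)\theta^{-2}\sqrt{C_0/K}+O(1/N).$$

Choose $\theta$ and $H$, then $K$, so that each of the first three terms is at most $\kappa/4$. The lemma follows for large $N$. ∎
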